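# LIMIT THEOREMS FOR EMPIRICAL PROCESSES INDEXED BY SETS WITH A ROUGH FINITE-DIMENSIONAL PARAMETRIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider the empirical process of an i.i.d. sample with law $\mu$, indexed by sets $\{f_z\ge 0\}$, where $z$ ranges over a bounded subset of $\mathbf R^l$ and $\mu(|f_z|\le\varepsilon)=O(\varepsilon)$ uniformly in $z$. Gaenssler obtained the Donsker property for such classes when $z\mapsto f_z$ is Lipschitz in the supremum norm.

We assume the Lipschitz condition only in $L_p(\mu)$, $1\le p<\infty$, and determine which concave moduli of continuity $w$ in the supremum norm then guarantee the Donsker property. For $p<l$ the condition is $w(\delta)=o(1/\log\log(1/\delta))$. For $p=l\ge2$ it is $w(\delta)=o(1/\log^*(1/\delta))$. Whenever it fails, the translates of a single closed subset of the torus give a counterexample.

More generally, we find the exact thresholds for the Donsker property and for Strassen's log log law for every concave $L_p$-modulus of order $O((\log 1/\delta)^{-\tau})$ with $\tau>1+1/p$. The resulting Donsker classes can have doubly exponential bracketing numbers, so the bracketing central limit theorems do not apply to them.

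**1. Introduction and preliminaries.** Fix a probability space $(X,\mathscr B,\mu)$, and let $\xi_1,\xi_2,\dots$ be the coordinates on its countable power. Write $\mu_n$ for the empirical measure of $\xi_1,\dots,\xi_n$, and put $\beta_n:=n^{1/2}(\mu_n-\mu)$.

A class $\mathscr C\subset\mathscr B$ is a *$\mu$-Donsker class* if $\beta_n$ converges in law in $\ell^\infty(\mathscr C)$ to a tight Gaussian process. Convergence is defined by outer expectations, so no measurability condition on $\mathscr C$ is needed. We use the following criterion ([15], Theorems 1.5.4 and 1.5.6, and Section 2.1.2).

(1.1) *$\mathscr C$ is a $\mu$-Donsker class iff for every $\eta>0$ it has a finite partition $(\mathscr C_j)$ with*
$$\limsup_n P^*\Big(\max_j\sup_{C,D\in\mathscr C_j}|\beta_n(C)-\beta_n(D)|>\eta\Big)<\eta .$$
*In that case $\sup\{|\beta_n(C)-\beta_n(D)|:\mu(C\triangle D)\le\varepsilon_n\}\to0$ in outer probability whenever $\varepsilon_n\to0$.*

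Following Kuelbs and Dudley [11], we call $\mathscr C$ a *Strassen log log class* if, almost surely, the sequence $\beta_n/(2\log\log n)^{1/2}$ is relatively compact in $\ell^\infty(\mathscr C)$ with limit set
$$B_{\mathscr C}:=\Big\{C\mapsto\int_Ch\,d\mu:\ \int h\,d\mu=0,\ \int h^2d\mu\le1\Big\}.$$
Every $F\in B_{\mathscr C}$ satisfies $|F(C)-F(D)|\le\mu(C\triangle D)^{1/2}$.

Our starting point is a result of Gaenssler ([7], (2.3) and (2.6)).

(1.2) *Let $X$ be a locally compact separable metric space, let $K\subset\mathbf R^l$ be compact, and let $f_z$, $z\in K$, be continuous functions on $X$. Suppose that*
$$\sup_x|f_z(x)-f_{z'}(x)|\le M|z-z'|,\qquad \sup_z\mu(|f_z|\le\varepsilon)=O(\varepsilon).$$
*Then the sets $\{f_z\ge0\}$ form a $\mu$-Donsker class and a Strassen log log class.*

Let $N_I(\varepsilon)$ be the least number of measurable sets such that each member of $\mathscr C$ lies between two of them whose difference has measure less than $\varepsilon$. Gaenssler derives (1.2) from Dudley's sufficient condition $\int_0^1(\log N_I(x^2))^{1/2}dx<\infty$, see [5].

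Dudley's theorem was extended by Ossiander [13] and sharpened by Andersen, Giné, Ossiander and Zinn [1]. The later criteria for parametrized classes of Chen, Linton and Van Keilegom [4] and of Kuelbs, Kurtz and Zinn [12] rest on these results. For classes of sets, their hypotheses all imply
$$(\mathrm E)\qquad \varepsilon\log N_I(\varepsilon)\to0\quad\text{as }\varepsilon\to0 .$$
For [1], Theorem 4.4, this follows from Sudakov's inequality. If $z\mapsto f_z$ has modulus of continuity $w$ in the supremum norm, the brackets of [7] give (E) when $w(\delta)=o(1/\log(1/\delta))$.

Two other lines of work should be mentioned. Giné and Zinn [8] and Talagrand [14] characterize Donsker classes of sets by pregaussianity together with the random number of traces on the sample, which then has to be estimated. Bartl and Mendelson [2] bound the empirical process of level sets when the increments have exponential moments and the functions have bounded densities.

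We show that an $L_p$-bound on the increments allows much rougher parametrizations than (E) suggests. Section 2 contains the sufficient conditions, and Section 3 shows that they are exact in terms of the modulus $w$. To our knowledge these thresholds are new.

Several ingredients are classical. The reduction to counting observations in small sets is that of [8] and [14]. The fact that few observations fall into any one of many very small sets underlies Dudley's theorem on sequences of sets [5]. The integral in (2.1) is the one in continuity criteria of Kolmogorov type. For such criteria, the associated central limit theorem and counterexamples, see Hahn [9] and Hahn and Klass [10]. Our concern is the case where this integral diverges at the origin.

We need three standard facts.

(1.3) *Let $\mathscr V$ be a finite family of measurable functions $X\to[0,1]$ with integrals at most $m$, and let $Z:=\max_{V\in\mathscr V}\sum_{i\le N}V(\xi_i)$. Then for $s,t>0$*
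$$\mathrm EZ\le s^{-1}(\log\operatorname{card}\mathscr V+Nme^s),\qquad P(Z>2\mathrm EZ+t)\le e^{-t}.$$

The first bound follows from $\int e^{sV}d\mu\le1+me^s$ and Jensen's inequality. For the second, $Z$ is self-bounding, so $\mathrm Ee^Z\le e^{(e-1)\mathrm EZ}$ ([3], Theorem 6.12).

(1.4) (Bernstein's maximal inequality.) *If the $Y_i$ are i.i.d. and centred, with $|Y_i|\le2$ and $\mathrm EY_i^2\le v$, then*
$$P\Big(\max_{n\le N}|Y_1+\dots+Y_n|>(2Nvt)^{1/2}+t\Big)\le2e^{-t}.$$

(1.5) *There is an absolute constant $c$ such that every finite measure $\sigma$ on $\mathbf R$ admits a point $y\in[\frac12,1]$ with $\sigma([y-\varepsilon,y+\varepsilon])\le c\,\sigma(\mathbf R)\,\varepsilon$ for all $\varepsilon>0$.*

This follows from the weak type inequality for the Hardy–Littlewood maximal function.

**2. Empirical processes indexed by sets with a parametrization continuous in the mean.** From now on $|z|$ is the maximum norm on $\mathbf R^l$, and $\mathrm{LL}(t):=\log\log(t+e^e)$. A *modulus* is a concave nondecreasing function $\varphi:[0,\infty)\to[0,1]$, not identically zero, with $\varphi(0)=\varphi(0+)=0$. By concavity, $\varphi(t)\min(1,s/t)\le\varphi(s)$ for all $s,t>0$.

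Fix $1\le p<\infty$, $0<\kappa\le1$ and a modulus $\varphi$ satisfying
$$(\mathrm L)\qquad \varphi(t)=O\big((\log 1/t)^{-\tau}\big)\ \text{ as }t\to0,\quad\text{for some }\tau>\frac1p+\frac1\kappa .$$
Put $\gamma:=l/p$. For $r>0$ define $T(r)$ and $\Phi(r)$ by
$$(2.1)\qquad T(r)^{-\gamma}:=\int_r^\infty\frac{\varphi(t)}{t^{1+\gamma}}\,dt,\qquad \Phi(r):=\Big(\frac r{T(r)}\Big)^{\gamma}=\int_1^\infty\frac{\varphi(rt)}{t^{1+\gamma}}\,dt .$$
In the single case $p=l=1$ we put instead $T(r):=r/\varphi(r)$ and $\Phi:=\varphi$.

Both $T$ and $\Phi$ are nondecreasing, and
$$(2.2)\qquad c^{-1}(\varphi(r)+r^\gamma)\le\Phi(r)\le c\,(\log1/r)^{-\tau},\qquad 0<r\le\tfrac12 .$$
For the upper bound, split the last integral at $t=r^{-1/2}$. Here and below, $c$ and $c'$ are positive constants which depend only on the fixed data and may change from line to line.

Choose $r_0\in(0,\frac12]$ with $\Phi(r_0)\le e^{-l}$. Then $T(r)\ge er$ for $r\le r_0$. Writing $T^m$ for the $m$-th iterate, define
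$$\Lambda(\delta):=\min\{m\ge0:\ T^m(\delta)>r_0\}.$$
The function $\Lambda$ is nonincreasing, and
$$(2.3)\qquad \Lambda(\delta)=1+\Lambda(T(\delta))\ \text{ for }\delta\le r_0,\qquad \Lambda(\delta/e)\le\Lambda(\delta)+1\ \text{ for all }\delta .$$
Another choice of $r_0$ changes $\Lambda$ by a bounded amount. For power moduli, $\Lambda$ is computed in (2.9).

(2.4) THEOREM. *Let $p,\kappa,\varphi$ be as above, with* (L). *Let $(X,\mathscr B,\mu)$ be any probability space and let $K\subset\mathbf R^l$ be bounded. Let $f_z$, $z\in K$, be measurable real functions such that, for some constants $M$ and $A$,*

*(i) $\|f_z-f_{z'}\|_{L_p(\mu)}\le M\varphi(|z-z'|)$ for all $z,z'\in K$;*

*(ii) $\mu(|f_z|\le\varepsilon)\le A\varepsilon^\kappa$ for all $z\in K$ and $\varepsilon>0$.*

*Put $C_z:=\{f_z\ge0\}$, $\mathscr C:=\{C_z:z\in K\}$ and*
$$W(\delta):=\inf_{h>0}\Big[h^\kappa+\mu^*\Big(\sup_{|z-z'|\le\delta}|f_z-f_{z'}|>h\Big)\Big].$$

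*(a) If $W(\delta)\Lambda(\delta)\to0$ as $\delta\to0$, then $\mathscr C$ is a $\mu$-Donsker class.*

*(b) If $W(\delta)\Lambda(\delta)/\mathrm{LL}(\Lambda(\delta))\to0$ as $\delta\to0$, then $\mathscr C$ is a Strassen log log class.*

Note that $W\le w^\kappa$ if $\sup_x|f_z(x)-f_{z'}(x)|\le w(|z-z'|)$ for a modulus $w$.

Proof. In every half-open dyadic cube of order $k$ (side $2^{-k}$) that meets $K$, select a point of $K$. Let $\pi_kz$ be the point selected in the cube containing $z$. The map $\pi_k$ takes at most $c2^{kl}$ values.

Put $q:=p\kappa/(p+\kappa)$. By (L) we can fix $\theta$ with $1<\theta<\tau q$. For every $t>0$,
$$C_z\triangle C_{z'}\subset\{|f_z|\le t\}\cup\{|f_z-f_{z'}|>t\}.$$
Taking $t=\varphi(2^{-k})^{p/(p+\kappa)}$, we obtain from (i) and (ii)
$$(2.5)\qquad \mu(C_z\triangle C_{z'})\le c\,\varphi(2^{-k})^q\le ck^{-\theta}\qquad\text{if }|z-z'|\le2^{-k},\ k\ge1 .$$

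The main work is to count the observations in these differences, uniformly in $z$.

(2.6) LEMMA. *Let $k,J,N$ be positive integers with $2^{-k}\le r_0$. There is a finite family $\mathscr V$ of measurable functions $X\to[0,1]$ such that the indicator of each set $C_z\triangle C_{\pi_kz}$ is dominated by a member of $\mathscr V$, and*
$$\mathrm E\max_{V\in\mathscr V}\sum_{j\le N}V(\xi_j)\le c\,\big(\Lambda(2^{-J})+NW(2^{-J})+k+Nk^{-\theta}\big).$$

Proof of the lemma. *Step 1: the scales.* Put $k_0:=k$. As long as $k_i<J$, let $k_{i+1}$ be the largest integer $j\le J$ such that
$$j\le2k_i\qquad\text{or}\qquad T(2^{-j})\ge2^{-k_i}.$$
The procedure ends at $k_d=\max(J,k)$, and $k_i\ge2k_{i-1}$ for $1\le i<d$. Put $L_i:=\log(1/\Phi(2^{-k_i}))\ge1$. We claim that
$$(2.7)\qquad \sum_{i<d}k_i/L_i\le c\,(k+\Lambda(2^{-J})).$$

We may suppose $d\ge1$. Write $\Lambda_i:=\Lambda(2^{-k_i})$. If $i+2\le d$, the maximality of $k_{i+1}$ gives $T(2^{-k_{i+2}})<2^{-k_i}$. Hence $\Lambda_{i+2}\ge\Lambda_i+1$ by (2.3), and so $d\le2\Lambda(2^{-J})+1$.

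Next let $1\le i<d$. For $r\ge2^{-k_i}$ we have $T(r)\le re^{L_i/\gamma}$. Thus the first $\lfloor\gamma k_i\log2/(2L_i)\rfloor$ iterates of $2^{-k_i}$ do not exceed $2^{-k_i/2}\le2^{-k_{i-1}}\le r_0$. By (2.3),
$$\frac{\gamma\log2}2\cdot\frac{k_i}{L_i}\le1+\Lambda_i-\Lambda_{i-1}.$$
Summing, and using $k_0/L_0\le k$ and the bound on $d$, we get (2.7).

*Step 2: oscillation between consecutive scales.* Let $i<d$, and let $Q$ be a dyadic cube of order $2k_i$ meeting $K$. Put
$$D_{i,Q}:=\max_{z\in Q\cap K}|f_{\pi_{k_{i+1}}z}-f_{\pi_{k_i}z}|.$$
We show that $\|D_{i,Q}\|_p\le c\,\Phi(2^{-k_i})$.

The maps $\pi_j$ with $j\le2k_i$ are constant on $Q\cap K$. So if $k_{i+1}\le2k_i$, there is only one increment, and (i) and (2.2) apply.

Otherwise $T(2^{-k_{i+1}})\ge2^{-k_i}$. For $j>2k_i$ there are at most $2^{(j-2k_i)l}$ increments $f_{\pi_jz}-f_{\pi_{j-1}z}$ with $z\in Q\cap K$. Bounding the $p$-th power of their maximum by the sum of their $p$-th powers, we find
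$$\Big\|\max_{z\in Q\cap K}|f_{\pi_{k_{i+1}}z}-f_{\pi_{2k_i}z}|\Big\|_p\le c\sum_{2k_i<j\le k_{i+1}}2^{(j-2k_i)\gamma}\varphi(2^{-j})\le c\,2^{-2k_i\gamma}\,T(2^{-k_{i+1}})^{-\gamma}.$$

For $p=l=1$ the final bound is obtained differently. The points involved, at most $2^{k_{i+1}-2k_i}+1$ in number, lie in an interval of length $2^{-2k_i}$. Order them and add up the increments between neighbours. By concavity, the $L_1$-norm of this sum is at most $M2^{k_{i+1}-2k_i}\varphi(2^{-k_{i+1}})=M2^{-2k_i}/T(2^{-k_{i+1}})$.

In both cases the bound is at most $c2^{-k_i\gamma}$. We add the single increment from $\pi_{k_i}z$ to $\pi_{2k_i}z$ and use (2.2).

*Step 3: smoothing.* Choose $h>0$ and a measurable set $H$ with $h^\kappa+\mu(H)\le W(2^{-J})+1/N$, such that $|f_z-f_{z'}|\le h$ outside $H$ whenever $|z-z'|\le2^{-J}$. Let $\chi$ equal $0$ on $(-\infty,-2h]$, equal $1$ on $[2h,\infty)$, and be linear in between. Put
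$$U_{i,Q}:=\max_{z\in Q\cap K}|\chi(f_{\pi_{k_{i+1}}z})-\chi(f_{\pi_{k_i}z})|.$$

On $\{D_{i,Q}\le t\}$ this function is at most $\min(1,t/h)$, and it vanishes there unless $|f_{\pi_{k_i}z}|\le2h+t$. Since $\kappa\le1$, we have $\min(1,t/h)(2h+t)^\kappa\le3t^\kappa$. Therefore
$$\int U_{i,Q}\,d\mu\le3At^\kappa+t^{-p}\|D_{i,Q}\|_p^p\le c\,\Phi(2^{-k_i})^q$$
for $t=\Phi(2^{-k_i})^{p/(p+\kappa)}$. The constant does not depend on $h$.

For fixed $i$ there are at most $c2^{2k_il}$ cubes $Q$. Apply (1.3) with $s=(q-\theta/\tau)L_i$. By (2.2),
$$\mathrm E\max_Q\sum_{j\le N}U_{i,Q}(\xi_j)\le c\,\frac{k_i+N\Phi(2^{-k_i})^{\theta/\tau}}{L_i}\le c\Big(\frac{k_i}{L_i}+Nk_i^{-\theta}\Big).$$

*Step 4: domination.* Let $x\in C_z\triangle C_{\pi_kz}$, with $x\notin H$ and $|f_{\pi_kz}(x)|>2h$. Since $|f_z(x)-f_{\pi_{k_d}z}(x)|\le h$, the values $\chi(f_{\pi_{k_d}z}(x))$ and $\chi(f_{\pi_kz}(x))$ differ by at least $\frac14$. Consequently the indicator of $C_z\triangle C_{\pi_kz}$ is at most
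$$V_z:=\min\Big(1,\ 1_H+1_{\{|f_{\pi_kz}|\le2h\}}+4\sum_{i<d}U_{i,Q_i(z)}\Big),$$
where $Q_i(z)$ is the cube of order $2k_i$ containing $z$. There are only finitely many functions $V_z$.

The term $1_H$ contributes $N\mu(H)$ to the expected maximum. The second term contributes at most $c(k+Nh^\kappa)$, by (1.3) with $s=1$. The sum is controlled by Step 3, (2.7) and $\sum_{i<d}k_i^{-\theta}\le ck^{-\theta}$. This proves the lemma.

We return to the theorem. Put
$$R_N:=\inf_{J\ge1}\big(\Lambda(2^{-J})+NW(2^{-J})\big).$$
Then $R_N=o(N^{1/2})$ in case (a), and $R_N=o((N\,\mathrm{LL}(N))^{1/2})$ in case (b). Indeed, if $\Lambda$ is bounded, then $W(\delta)\to0$ and $R_N$ is bounded. Otherwise $\Lambda(2^{-J})$ takes every large integer value, by (2.3). Given $\eta>0$, choose $J$ so that this value is $\lceil\eta N^{1/2}\rceil$, respectively $\lceil\eta(N\,\mathrm{LL}(N))^{1/2}\rceil$. By hypothesis, $NW(2^{-J})$ is then of smaller order than this value.

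Let $k(N)$ be the least power of $2$ not below $N^{1/(1+\theta)}$. Then $Nk(N)^{-\theta}\le k(N)$. Let $N$ be large and $t\ge1$. By (2.5), Lemma (2.6) and the tail bound in (1.3), outside an event of probability at most $e^{-t}$,
$$\max_{n\le N}\sup_z n^{1/2}|\beta_n(C_z)-\beta_n(C_{\pi_{k(N)}z})|\le c\,(R_N+k(N)+t).$$

For each power of two $j<k(N)$, apply (1.4) and (2.5) to the at most $c2^{2jl}$ pairs $(C_{\pi_{2j}z},C_{\pi_jz})$. Outside an event of probability at most $e^{-j-t}$,
$$\max_{n\le N}\max_z n^{1/2}|\beta_n(C_{\pi_{2j}z})-\beta_n(C_{\pi_jz})|\le c\big((Nj^{1-\theta}t)^{1/2}+jt\big).$$

Fix a power of two $k$, and add these bounds over $k\le j<k(N)$. For large $N$, outside an event of probability at most $2e^{-t}$,
$$(2.8)\qquad \max_{n\le N}\sup_z n^{1/2}|\beta_n(C_z)-\beta_n(C_{\pi_kz})|\le c\big((Nt)^{1/2}k^{(1-\theta)/2}+tN^{1/(1+\theta)}+R_N\big).$$

In case (a), take $n=N$, first choose $t$ large and then $k$ large. The criterion (1.1) is satisfied.

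In case (b), take $N=2^m$ and $t=2\log m$. By the Borel–Cantelli lemma, almost surely, for every power of two $k$,
$$\limsup_n\ (\log\log n)^{-1/2}\sup_z|\beta_n(C_z)-\beta_n(C_{\pi_kz})|\le ck^{(1-\theta)/2}.$$
By (2.5), the elements $F$ of the closed set $B_{\mathscr C}$ satisfy $\sup_z|F(C_z)-F(C_{\pi_kz})|\le ck^{-\theta/2}$. Each finite class $\{C_{\pi_kz}:z\in K\}$ is a Strassen log log class, by the finite-dimensional law of the iterated logarithm [6]. Letting $k\to\infty$ gives relative compactness and the limit set $B_{\mathscr C}$. ∎

(2.9) Examples. (a) Let $\varphi(t)=\min(1,t^\alpha)$ with $0<\alpha\le1$, so that (L) holds. Let $\log^*x$ be the number of times the logarithm must be applied to bring $x$ down to at most $1$. Evaluating (2.1) and iterating gives the following orders of magnitude.

| Range | $T(r)$ as $r\to0$ | $\Lambda(\delta)$ as $\delta\to0$ |
|---|---|---|
| $\alpha p>l$, or $\alpha=p=l=1$ | $1$ | $1$ |
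| $\alpha p=l$ and $p>1$ | $(\log1/r)^{-p/l}$ | $\log^*(1/\delta)$ |
| $\alpha p<l$ | $r^{1-\alpha p/l}$ | $\log\log(1/\delta)$ |

In the last row, each iteration reduces $\log(1/r)$ by an asymptotically constant factor. In the middle row, $1/T(r)\ge\log\log(1/r)$ and $1/T^2(r)\le\log(1/r)$ for small $r$. The first row is the range already accessible by bracketing.

(b) Suppose that (i) holds with a power modulus, that (ii) holds, and that $z\mapsto f_z(x)$ has a measurable Lipschitz bound $M(x)$. Then
$$W(\delta)\le\delta^{\kappa/2}+\mu(x:M(x)>\delta^{-1/2}).$$
Hence $\mathscr C$ is a Donsker and a Strassen log log class as soon as
$$\int\mathrm{LL}(M(x))\,\mu(dx)<\infty .$$
In the middle row of the table, $\int\log^*M(x)\,\mu(dx)<\infty$ suffices. For bounded $M(x)$ and $\kappa=1$ we recover (1.2).

(c) Let $\lambda$ be Lebesgue measure on the torus $\mathbf T^l=\mathbf R^l/\mathbf Z^l$. Let $g\in W^{1,p}(\mathbf T^l)$ have modulus of continuity $w$ and satisfy $\lambda(|g|\le\varepsilon)=O(\varepsilon)$. Then $f_z(x):=g(x-z)$ satisfies (i) with $\alpha=1$. So the translates of $\{g\ge0\}$ form a $\lambda$-Donsker class if $p<l$ and $w(\delta)\log\log(1/\delta)\to0$, or if $p=l\ge2$ and $w(\delta)\log^*(1/\delta)\to0$.

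**3. The empirical process indexed by some special classes.** We first show that both conditions in Theorem (2.4) are exact, even for the translates of one set. Write $\Delta_zg:=g(\cdot+z)-g$.

(3.1) THEOREM. *Let $p,\kappa,\varphi$ be as in Section 2, with* (L), *and let $w$ be a modulus with*
$$\limsup_{\delta\to0}w(\delta)^\kappa\Lambda(\delta)>0.$$
*Then there is a continuous function $g$ on $\mathbf T^l$ with*
$$\|\Delta_zg\|_p\le\varphi(|z|),\qquad\|\Delta_zg\|_\infty\le w(|z|),\qquad\lambda(|g|\le\varepsilon)=O(\varepsilon^\kappa),$$
*such that the translates of $\{g\ge0\}$ do not form a $\lambda$-Donsker class. If even*
$$\limsup_{\delta\to0}w(\delta)^\kappa\Lambda(\delta)/\mathrm{LL}(\Lambda(\delta))>0,$$
*then $g$ can be chosen so that they do not form a Strassen log log class either.*

The proof rests on two lemmas. The first adapts the spikes familiar from Sobolev-type embedding theorems.

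(3.2) LEMMA. *Let $r\le r_0$ and $R:=T(r)\le r_0$. There is a $(1/r)$-Lipschitz function $u:\mathbf R^l\to[0,1]$, equal to $1$ for $|x|\le r$ and to $0$ for $|x|\ge2R$, such that*
$$\|\Delta_zu\|_p\le c\,T^2(r)^\gamma\varphi(|z|)\qquad\text{for all }z .$$

Proof. The functions $u_t(x):=\min(1,(2-|x|/t)_+)$ satisfy
$$\|\Delta_zu_t\|_p\le ct^{\gamma-1}\min(t,|z|)\le ct^\gamma\varphi(|z|)/\varphi(t).$$
If $\gamma>1$ or $p=l=1$, then $\Phi(r)\le c\varphi(r)$. Hence $r^\gamma/\varphi(r)\le cR^\gamma$, and $u:=u_r$ works because $R\le T^2(r)$.

In the remaining cases, (2.1) gives
$$(*)\qquad\int_r^R\varphi(t)t^{-1-\gamma}dt=R^{-\gamma}(1-\Phi(R))\ge\tfrac12R^{-\gamma}.$$

Suppose $\gamma<1$. Let $\tilde\varphi\le\varphi$ be the modulus that agrees with $\varphi$ on $[r,R]$, is linear on $[0,r]$, and is constant after $R$. Then $\tilde\varphi(s)=\int\min(s,t)\,\sigma(dt)$, where the finite measure $\sigma:=-\tilde\varphi''$ is carried by $[r,R]$. By Fubini's theorem and $(*)$,
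$$I:=\int t^{1-\gamma}\sigma(dt)=\gamma(1-\gamma)\int_0^\infty\tilde\varphi(s)s^{-1-\gamma}ds\ge c'R^{-\gamma}.$$
The average $u:=I^{-1}\int t^{1-\gamma}u_t\,\sigma(dt)$ satisfies $\|\Delta_zu\|_p\le c\tilde\varphi(|z|)/I$, and so has all the required properties.

Finally let $p=l\ge2$, and put $D:=\log(R/r)\ge1$. By $(*)$ and concavity, $r/\varphi(r)\le2RD$. Hence
$$\|\Delta_zu_r\|_p\le cRD\,\varphi(|z|).$$
A second candidate is $v(x):=\min(1,D^{-1}\log_+(R/|x|))$. Its gradient has $L_l$-norm at most $cD^{-1+1/l}\le cD^{-1/2}$, and $\|\Delta_zv\|_p$ is constant for $|z|\ge2R$. Thus
$$\|\Delta_zv\|_p\le cD^{-1/2}\min(|z|,R)\le cR\,D^{-1/2}\varphi(|z|)/\varphi(R).$$

We take the better of the two. Since $\min(D,D^{-1/2}/\varphi(R))\le\varphi(R)^{-2/3}$, it remains to check that $R\varphi(R)^{-2/3}\le3T(R)$. This follows from $T(R)=R/\Phi(R)$ and
$$\Phi(R)\le\int_1^\infty\min(1,t\varphi(R))^{2/3}\,t^{-2}dt\le3\varphi(R)^{2/3}.\qquad∎$$

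If $R<\frac18$, we may regard $u$ as a function on $\mathbf T^l$, with the same bounds.

The second lemma shows that one small translation can move about $\Lambda(\delta)$ prescribed points onto spikes.

(3.3) LEMMA. *Let $\Lambda=\Lambda(\delta)$ be sufficiently large, let $m:=\lfloor\Lambda/10\rfloor$, and let $\Lambda^{-2}\le a\le\frac14$. Cut the strip $S:=\{x\in\mathbf T^l:a<x_1<2a\}$ into $m$ parallel open strips $S_1,\dots,S_m$ of equal width. There is a $(1/\delta)$-Lipschitz function $B:\mathbf T^l\to[0,1]$, vanishing outside $S$, such that*

*(a) $\lambda(B>0)\le c\Lambda^{-3}$ and $\|\Delta_zB\|_p\le c\Lambda^{-2}\varphi(|z|)$;*

*(b) whenever $x^i$ lies in the middle third of $S_i$ for $i=1,\dots,m$, there is a $z$ with $|z|\le e^{1-\Lambda/2}$ and $B(x^i-z)=1$ for all $i$.*

Proof. Put $t_j:=T^j(\delta)$. For $j<\Lambda$ we have $t_j\le r_0$ and $t_{j+1}\ge et_j$. So for $j\le5m$, by (2.2) and $\tau>1$,
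$$t_j\le e^{1-\Lambda/2},\qquad (t_j/t_{j+1})^\gamma=\Phi(t_j)\le1/\Lambda .$$

For $1\le i\le m$, let $\Gamma_i\subset\mathbf T^l$ be the lattice of mesh $1/\lceil1/t_{5i}\rceil\in[t_{5i}/2,t_{5i}]$. Take the spike of Lemma (3.2) with $r=t_{5i-5}$. Centre a copy of it at every point of $\Gamma_i$ for which the support of the copy lies in $S_i$. Let $B^i$ be the sum of these copies, and let $B:=\sum_iB^i$.

All supports are disjoint. Therefore $B$ is $(1/\delta)$-Lipschitz and has values in $[0,1]$. At each point at most two copies contribute to $\Delta_zB^i$. Hence
$$\lambda(B^i>0)\le c\Big(\frac{t_{5i-4}}{t_{5i}}\Big)^l\le c\Lambda^{-4},\qquad\|\Delta_zB^i\|_p\le c\Big(\frac{t_{5i-3}}{t_{5i}}\Big)^\gamma\varphi(|z|)\le c\Lambda^{-3}\varphi(|z|).$$
Summing over $i$ gives (a).

For (b), put $z_{m+1}:=0$. Successively for $i=m,\dots,1$, choose $z_i$ with
$$|z_i-z_{i+1}|\le t_{5i}/2,\qquad x^i-z_i\in\Gamma_i.$$
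Let $z:=z_1$. Summing geometric series, we get $|z_i|\le t_{5m}$ and $|z-z_i|\le t_{5i-5}$.

The spike centred at $x^i-z_i$ is supported within distance $3t_{5m}<a/(3m)$ of $x^i$. It is therefore one of the copies making up $B^i$, and its value at $x^i-z$ is $1$. ∎

Proof of Theorem (3.1). Choose $\delta_\nu\downarrow0$ along which the quantity in the relevant hypothesis is bounded below. Then $\Lambda_\nu:=\Lambda(\delta_\nu)\to\infty$. Let $a_\nu$ be the largest power of $\frac14$ not exceeding $w(\delta_\nu)^\kappa$, so that $a_\nu\ge c'/\Lambda_\nu$.

Passing to a subsequence, we may assume that the $a_\nu$ decrease strictly, that Lemma (3.3) applies to each pair $(\delta_\nu,a_\nu)$, and that
$$\Lambda_{\nu+1}\ge\max(2\Lambda_\nu,1/\delta_\nu).$$
The lemma provides integers $m_\nu$ and functions $B_\nu$ carried by disjoint strips. By (1.5) there are $y_\nu\in[\frac12,1]$ with
$$(3.4)\qquad\lambda(B_\nu>0,\ |B_\nu-y_\nu|\le\varepsilon)\le c\Lambda_\nu^{-3}\min(1,\varepsilon),\qquad\varepsilon>0 .$$

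Define an even function $\psi$ on $[-\frac12,\frac12]$ as follows. Put $\psi(0):=0$, put $\psi:=4^{-j/\kappa}$ on $[4^{-j},2\cdot4^{-j}]$ for $j\ge1$, and interpolate linearly. Then $\psi$ is $2$-Lipschitz on the circle and $\psi(t)\ge(|t|/4)^{1/\kappa}$. Set
$$g(x):=-\psi(x_1)+\sum_\nu a_\nu^{1/\kappa}B_\nu(x)/y_\nu .$$
On the $\nu$-th strip, $g=a_\nu^{1/\kappa}(B_\nu/y_\nu-1)$.

*Regularity of $g$.* Let $|z|\le\frac12$. Lemma (3.3)(a) gives $\|\Delta_zg\|_p\le c\varphi(|z|)$. The increment of the $\nu$-th summand is at most
$$2w(\delta_\nu)\min(1,|z|/\delta_\nu)\le2w(|z|).$$
The summands are nonnegative and have disjoint supports, so $\|\Delta_zg\|_\infty\le cw(|z|)$. Finally, (3.4) and $\min(1,s)\le s^\kappa$ give
$$\lambda(|g|\le\varepsilon)\le8\varepsilon^\kappa+c\sum_\nu\Lambda_\nu^{-3}\varepsilon^\kappa/a_\nu\le c\varepsilon^\kappa .$$
A small positive multiple of $g$ thus satisfies the three required bounds. It defines the same set
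$$C_0:=\{g\ge0\}=\{x_1=0\}\cup\bigcup_\nu\{B_\nu\ge y_\nu\}.$$
Write $C_z:=C_0+z$.

*Oscillation of the empirical process.* Put $\varepsilon_\nu:=e^{1-\Lambda_\nu/2}$, and take the sample size $n=n_\nu:=m_\nu/a_\nu\le c\Lambda_\nu^2$. By Lemma (3.3)(a) and (3.4), the set
$$F_\nu:=\{x_1=0\}\cup\bigcup_{j\ge\nu}\{B_j>0\}\cup\bigcup_{j<\nu}\{y_j\le B_j\le y_j+\varepsilon_\nu/\delta_j\}$$
has measure at most $c(\Lambda_\nu^{-3}+\varepsilon_\nu\Lambda_\nu)$. With probability tending to $1$, it contains none of $\xi_1,\dots,\xi_n$.

On this event, every observation in $C_0$ remains in $C_z$ for all $|z|\le\varepsilon_\nu$, because $B_j$ is $(1/\delta_j)$-Lipschitz. Moreover, no observation in the $\nu$-th strip belongs to $C_0$.

Each of the $m_\nu$ middle thirds in that strip contains an observation with probability at least $1-e^{-1/3}>\frac14$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $m_\nu/5$ of them occur with probability tending to $1$.

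Select an observation in each occupied middle third and an arbitrary point in each of the others. Lemma (3.3)(b) gives a $z$ with $|z|\le\varepsilon_\nu$ such that $C_z$ contains all the selected points. Since $\lambda(C_z)=\lambda(C_0)$, we conclude that on events of probability tending to $1$,
$$\sup_{|z|\le\varepsilon_\nu}\big(\beta_{n_\nu}(C_z)-\beta_{n_\nu}(C_0)\big)\ge\frac{m_\nu}{5n_\nu^{1/2}}\ge c'\big(w(\delta_\nu)^\kappa\Lambda_\nu\big)^{1/2}.$$

On the other hand, $\sup_{|z|\le\varepsilon_\nu}\lambda(C_z\triangle C_0)\to0$. By (1.1), the class is not a Donsker class.

Under the second hypothesis, the lower bound is at least $c'(\log\log n_\nu)^{1/2}$, and almost surely it holds for infinitely many $\nu$. Since $B_{\mathscr C}$ is equicontinuous, the distance from $\beta_n/(2\log\log n)^{1/2}$ to $B_{\mathscr C}$ cannot tend to zero. ∎

We finish with a class to which Theorem (2.4) applies, but for which no choice of brackets gives (E).

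(3.5) *Let $\kappa=1$ and $\varphi(t)=\min(1,t^\alpha)$, with $\alpha,p,l$ in one of the last two rows of the table in* (2.9). *There is a class satisfying the hypotheses of Theorem* (2.4)(a) *for which*
$$\varepsilon^{1/2}\Lambda(1/N_I(\varepsilon))\to\infty\quad\text{as }\varepsilon\to0 .$$
*In particular $N_I(\varepsilon)\ge\exp\exp(\varepsilon^{-1/2})$ for small $\varepsilon$. In the middle row, even $\log^*N_I(\varepsilon)\ge\varepsilon^{-1/2}$ for small $\varepsilon$.*

Proof. For all $\nu$ from some large index on, choose $\delta_\nu$ with $\Lambda(\delta_\nu)=2^\nu$. Let $u^\nu$ be the spike of Lemma (3.2) with $r=\delta_\nu$, and put $N_\nu:=\lceil T^2(\delta_\nu)^{-l}\rceil$.

Let $X$ be the disjoint union of the spaces $X_\nu:=(\mathbf T^l)^{N_\nu}$. Let $\mu$ be uniform on each $X_\nu$, with total mass $a_\nu$ proportional to $3^{-\nu}$. For $z\in[-\frac12,\frac12]^l$ and $x=(x^1,\dots,x^{N_\nu})\in X_\nu$, put
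$$f_z(x):=\max_iu^\nu(x^i-z)-y .$$
The law of the maximum does not depend on $z$. So (1.5) provides a $y\in[\frac12,1]$ for which (ii) holds. Condition (i) follows from $N_\nu\|\Delta_zu^\nu\|_p^p\le c\varphi(|z|)^p$.

Let $\delta_{\nu+1}<\delta\le\delta_\nu$. On the spaces $X_j$ with $j<\nu$, the oscillation of $f$ over parameter distance $\delta$ is at most $\delta_\nu/\delta_{\nu-1}\le\exp(1-2^{\nu-1})$, by (2.3). The other spaces have total mass at most $c3^{-\nu}$. Hence $W(\delta)\Lambda(\delta)\le c(2/3)^\nu$, and Theorem (2.4)(a) applies.

For large $\nu$ and all $z$,
$$\mu(C_z\mid X_\nu)\le N_\nu(4T(\delta_\nu))^l\le\tfrac14 .$$
So the upper set $G$ of any bracket of size less than $a_\nu/4$ containing some $C_z$ satisfies $\mu(G\mid X_\nu)\le\frac12$.

Let $O\subset\mathbf T^l$ be the open $\delta_\nu$-neighbourhood of $\{z:C_z\subset G\}$. Then $G$ contains every $x\in X_\nu$ having some coordinate $x^i$ in $O$. Thus $(1-\lambda(O))^{N_\nu}\ge\frac12$, and $\lambda(O)\le1/N_\nu$.

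The sets $O$ must cover the torus. Therefore, for $\varepsilon\le a_\nu/4$,
$$N_I(\varepsilon)\ge N_\nu,\qquad\Lambda(1/N_I(\varepsilon))\ge\Lambda(T^2(\delta_\nu))=2^\nu-2 .$$
Since $2>\sqrt3$, the assertion follows. ∎

(3.6) Remarks. Let $\kappa=1$ and let $\Lambda$ be unbounded. By (2.3), the function $v:=1/(1+\Lambda)$ satisfies $v(t)\le2v(s)(1+t/s)$ for all $s,t>0$. Its least concave majorant is therefore a modulus $w$ with $v\le w\le4v$. Applying Theorem (3.1) to this $w$ shows that in (2.9)(c) convergence to zero cannot be replaced by boundedness. (The function $g$ lies in $W^{1,p}$ also for $p=1$, since its defining series converges there.) By Theorem (2.4)(b), the resulting class of translates is a Strassen log log class which is not a Donsker class.

Theorems (2.4) and (3.1) decide which moduli $w$ force the two limit theorems, for every $\varphi$ satisfying (L). They do not say that the conditions are necessary for each individual class, and they make no assertion about moduli $\varphi$ that violate (L).
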